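# The Solvability of the Specialization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The specialization problem asks for a finite definite program that follows from a given program $T$, implies all positive examples, and implies no negative ones. Both sets of examples may be infinite. Nienhuys-Cheng and de Wolf [NW96] proved that unfolding, clause deletion and subsumption can reach a solution whenever there is one. We study when there is one, and how it can be found.

The *gap* of a proof is the length of its longest run of negative examples along a branch. In a solvable problem, the positive examples have proofs of bounded gap. We prove the converse, without adding symbols to the language, in three cases: (a) the top levels of an atom determine whether it is negative; (b) the negative examples are regular, and the body arguments of each clause are distinct variables; (c) the negative examples are regular, the predicates are unary, and the heads are shallow and linear.

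In case (c), with regular positive examples, solvability is EXPTIME-complete and a solution can be computed, although it may need triply exponentially many clauses. For regular tree grammars and regular examples, it is also decidable whether unfolding and deletion suffice. For unrestricted programs the converse fails, solvability is $\Sigma^0_3$-complete for one fixed pair of regular example sets, and no algorithm finds solutions, even in the limit.

**Keywords:** inductive logic programming, program specialization, unfolding, subsumption, tree automata, boundedness.

## 1 Introduction

Let $T$ be a definite program that implies a set $E^+$ of positive examples, and perhaps also some members of a set $E^-$ of negative examples. We want to weaken $T$ so that it keeps the former and loses the latter. Boström and Idestam-Almquist [BI94] did this by unfolding and clause deletion.

Nienhuys-Cheng and de Wolf [NW96] considered infinite sets of examples, and required the new program to be a logical consequence of $T$. They showed that unfolding and deletion (UD₁- and UD₂-specialization) may miss every solution, while adding subsumption (UDS-specialization) gives a complete method. They also showed, by counting, that some problems have no solution. Their completeness theorem therefore assumes that a solution exists, and its proof starts from that solution. Two questions, raised in Sections 3 and 10 of their paper, remain:

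- Which specialization problems have a solution?
- If there is a solution, can it be found in finitely many steps?

Two examples show what is involved. Let $T$ consist of

$$P(a),\qquad P(b),\qquad P(f(x))\leftarrow P(x),\qquad P(g(x))\leftarrow P(x).$$

First let $P(t)$ be positive if $t$ contains an even number of $f$'s, and negative otherwise. The only proof of the positive example $P(f(g^n(f(a))))$ passes through $n+1$ negative examples in a row. A solution must skip this whole run with a single clause. Finitely many clauses can only skip runs of bounded length, so there is no solution.

Next let $P(t)$ be negative if $t$ contains both $g$ and $b$, and positive otherwise. Now the proofs of the positive examples contain no negative examples. Still, unfolding and deletion fail. They produce only ground facts and clauses $P(w(x))\leftarrow P(x)$. Some $w$ must contain $g$, and then $P(w(b))$ is derived. There is a solution, however:

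$$P(a),\qquad P(b),\qquad P(g(a)),\qquad P(f(x))\leftarrow P(x),$$
$$P(g(g(x)))\leftarrow P(g(x)),\qquad P(g(f(x)))\leftarrow P(f(x)),\,P(g(x)).$$

The final atom $P(g(x))$ is added by a subsumption step. It tests whether $x$ ends in $a$, by asking the program under construction about a different, smaller atom. We call such an atom a *probe*.

Our main result is that, for broad classes of programs, probes can perform all the tests that are needed. The obstacle in the first example is then the only obstacle. This turns a question about all finite sets of consequences of $T$ into a question about the proofs of $T$ itself. The difference matters even for very simple $T$: the program $\{P(x)\}$ implies every program with the single predicate $P$, including programs with undecidable least models.

The article is organized as follows.

1. In Section 3 we define gaps, and show that solvable problems have bounded gaps. We prove the converse for arbitrary programs when $E^-$ has finite depth.
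2. In Sections 4 and 5 we prove the converse for regular $E^-$ and two classes of programs. *Simple* programs have restricted bodies and arbitrary heads. *Shallow* programs have unary predicates, restricted heads and arbitrary bodies.
3. In Section 6 we decide solvability, and construct solutions, for shallow programs and regular examples.
4. In Section 7 we decide, for regular tree grammars and regular examples, whether subsumption can be avoided.
5. In Section 8 we prove lower bounds, and show that neither the criterion nor the algorithm extends to all programs.
6. In Section 9 we discuss the relation with earlier work on boundedness.

## 2 Proofs, resultants and automata

We work in a finite language $L$ with at least one constant. A *program* is a finite set of definite clauses, and $M_T$ is the least Herbrand model of $T$.

**Definition 1** A *specialization problem* consists of a program $T$ and disjoint sets $E^+,E^-$ of ground atoms, with $E^+\subseteq M_T$. A *solution* is a program $T'$ in $L$ such that $T\models T'$, $E^+\subseteq M_{T'}$ and $M_{T'}\cap E^-=\emptyset$. ◇

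This is the problem of [NW96], without the precondition that a solution exists. The examples may involve several predicates. Theorem 4 of [NW96] says that a program $T'$ without tautologies is a UDS-specialization of $T$ iff $T\models T'$. So every solution we construct is, after removal of tautologies, a UDS-specialization.

**Definition 2** A *partial proof* from $T$ is a finite tree of ground atoms in which some leaves, other than the root, are declared *open*. Every other node forms with its children a ground instance of a specified clause of $T$. The tree of these clauses is the *skeleton*. The *depth* is the largest distance from the root to a node that is not open. A *proof* is a partial proof without open leaves. ◇

Performing the resolution steps prescribed by a skeleton gives a clause, its *resultant*. The ground instances of the resultant are exactly the clauses "root ← open leaves" of the partial proofs with that skeleton. Up to variants, there are finitely many resultants of each depth. We use two facts.

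- *Subsumption theorem* [NW96, Theorem 3]. A definite clause follows from $T$ iff it is a tautology or is subsumed by a resultant.
- The UD₂-specializations of $T$ are the finite sets of resultants. Indeed, a resolvent of two resultants is a resultant. Conversely, every resultant can be added by repeated unfolding, because UD₂-specialization keeps the unfolded clause.

The *height* of a term is the number of edges on its longest branch. The height of an atom is the largest height of its arguments. To *cut* a term at depth $d$ is to replace its subterms at depth $d$ by distinct variables. To cut an atom is to cut all its arguments. A term is *linear* if no variable occurs twice in it.

**Definition 3** An *automaton* is a finite set of states, with an $r$-ary operation on states for each $r$-ary function symbol. Thus every ground term has a state. The automaton *recognizes* a set $S$ of ground atoms if membership of $P(t_1,\dots,t_n)$ in $S$ depends only on $P$ and the states of the $t_i$. Such a set is *regular*. ◇

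Regular sets of terms are defined in the same way. We use their standard closure and decision properties [TATA].

## 3 Solvable problems are bounded

We call an atom *negative* if it is in $E^-$, and *non-negative* otherwise.

**Definition 4** A *negative path* in a proof is a downward path all of whose nodes are negative. The *gap* of the proof is the largest number of nodes on a negative path. Let

$$N_k=\{A\notin E^- \mid A \text{ has a proof from } T \text{ with gap at most } k\}.$$

The problem is *bounded* if $E^+\subseteq N_k$ for some $k$. ◇

The sets $N_k$ form an increasing chain with union $M_T\setminus E^-$.

**Proposition 1** *If $T\models T'$ and $M_{T'}\cap E^-=\emptyset$, then $M_{T'}\subseteq N_k$ for some $k$. Hence every solvable problem is bounded.*

**Proof** Remove the tautologies from $T'$. Each remaining clause is subsumed by a resultant of $T$. Let $k$ bound the depths of these resultants. For each ground instance $A\leftarrow B_1,\dots,B_n$ of a clause of $T'$, there is then a partial proof of $A$ from $T$, of depth at most $k$, with its open leaves among the $B_i$.

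Replace each step of a proof from $T'$ by such a piece. The roots and open leaves of the pieces are in $M_{T'}$, so they are non-negative. A negative path therefore stays inside one piece, below its root, and has at most $k$ nodes. □

For the converse, we will show that $N_k$ is itself the least model of a program implied by $T$. The difficulty is that a resultant which is needed for a positive example may also derive negative ones. In one case, instantiation is enough to prevent this. Say that $E^-$ has *finite depth* if, for some $d$, whether an atom is negative depends only on its cut at depth $d$.

**Theorem 1** *Let $T$ be any program, and let $E^-$ have finite depth. For every $k$ there is a program $T_k$ in $L$ with $T\models T_k$ and $M_{T_k}=N_k$.*

**Proof** Let $T_k$ consist of all clauses $C\theta$, where $C$ is a resultant of depth at most $k$, and $\theta$ is an mgu of the head of $C$ and the cut at depth $d$ of a non-negative atom. Every ground instance of such a clause has a non-negative head. If its body is in $N_k$, then attaching proofs of the body atoms shows that the head is in $N_k$. So $M_{T_k}\subseteq N_k$.

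Conversely, take a proof with a non-negative root and gap at most $k$. On each branch, stop at the first non-negative node below the root, and declare it open. This partial proof has depth at most $k$, so it gives a ground instance of a clause of $T_k$. Induction on the proof shows that the root is in $M_{T_k}$. □

For example, every problem with finite $E^-$ is solvable. A finite set has finite depth, and a proof that repeats no atom on a branch has gap at most $|E^-|$.

## 4 Simple programs

**Definition 5** A program is *simple* if, in each clause, the arguments of the body atoms are pairwise distinct variables. ◇

These are the cs-programs of [LS06]. They include regular tree grammars and the usual programs for addition, `append` and `member`.

In a proof from a simple program, any subproof can be replaced by any other proof with the same root predicate. Only the atoms above it have to be recomputed. We make this precise by writing proofs as terms.

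Take one sort for each predicate, and a sort $\iota$ for the terms of $L$. The function symbols of $L$ are operations on $\iota$. A clause

$$C = P(\bar u)\leftarrow Q_1(\bar x_1),\dots,Q_m(\bar x_m),$$

with variables $y_1,\dots,y_l$ that occur only in the head, is an operation of type $Q_1\times\dots\times Q_m\times\iota^l\to P$.

A closed term built from these operations is a *derivation*. A derivation of sort $\iota$ is its own *value*. The value of $C(\pi_1,\dots,\pi_m,t_1,\dots,t_l)$ is the instance of $P(\bar u)$ in which $\bar x_i$ receives the arguments of the value of $\pi_i$, and $y_j$ receives $t_j$. Derivations of predicate sort correspond exactly to proofs.

**Definition 6** A set of ground atoms is *regular over $T$* if the derivations with values in that set form a regular set of terms. ◇

Every regular set is regular over $T$. As the state of a derivation, take its sort together with the states of the terms that make up its value.

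**Theorem 2** *Let $T$ be simple, and let $E^-$ be regular over $T$. For every $k$, one can compute a program $T_k$ in $L$ with $T\models T_k$ and $M_{T_k}=N_k$.*

**Proof** Fix an automaton on derivations whose state determines the sort, and whether the value is negative. Nodes of sort $\iota$ count as non-negative. Call a derivation *good* if its root is non-negative and its negative paths have at most $k$ nodes. Then $N_k$ is the set of values of good derivations of predicate sort.

*The probes.* A *context* $\Gamma$ is a term of predicate sort with one hole and no variables. If $\pi$ is good, then whether $\Gamma[\pi]$ is good depends only on $\Gamma$ and the state $p$ of $\pi$. If it is, we say that $\Gamma$ is *good for $p$*.

Let $p,q$ be states of good derivations of the same sort. Write $p\preceq q$ if every context that is good for $p$ has a non-negative root when its hole has state $q$. If $p\not\preceq q$, choose a context $\Gamma_{p,q}$ that shows this. The finitely many contexts $\Gamma_{p,q}$ are the *probes of $p$*. We need the following replacement property.

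(∗) *If $\pi$, $\pi'$ and $\Gamma[\pi]$ are good, and the states $p,q$ of $\pi,\pi'$ satisfy $p\preceq q$, then $\Gamma[\pi']$ is good.*

Indeed, consider a non-negative node of predicate sort above the hole. It is the root of a good derivation $\Gamma'[\pi]$, so the root of $\Gamma'[\pi']$ is non-negative. The nodes of $\Gamma$ off the path to the hole do not change. So no node of $\Gamma$ turns from non-negative to negative. Since $\pi'$ is good, (∗) follows.

*The clauses.* For a variable $z$ of sort $Q$, let $\langle z\rangle$ be an atom $Q(\bar x)$ with fresh distinct variables. For $z$ of sort $\iota$, let $\langle z\rangle$ be a fresh variable. Computing values from these, we associate an atom $\langle\rho\rangle$ of $L$ with each linear term $\rho$ of predicate sort.

Choose $d\geq1$ larger than the height of every probe. Let $\pi$ be a good derivation of predicate sort. On each branch, stop at the first non-negative node of depth at least $d$, if there is one. This writes $\pi=\rho(\pi_1,\dots,\pi_n)$, where the $\pi_i$ are good, and $\rho(z_1,\dots,z_n)$ is linear and has height at most $d+k$. Form the clause with head $\langle\rho\rangle$ and the following body atoms:

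1. $\langle z_i\rangle$, for each $z_i$ of predicate sort;
2. $\langle\Gamma[z_i]\rangle$, for each $i$ and each probe $\Gamma$ of the state of $\pi_i$.

The clause depends only on $\rho$ and the states of the $\pi_i$. So there are finitely many such clauses. Let $T_k$ consist of them. The head together with the atoms of the first kind is a resultant, hence $T\models T_k$.

*$N_k\subseteq M_{T_k}$.* We use induction on the height of $\pi$. The value of $\pi$ is the head of an instance of its clause, whose body atoms are the values of derivations $\pi_i$ and $\Gamma[\pi_i]$. These derivations are good. They are lower than $\pi$, because $\pi_i$ occurs in $\pi$ at depth at least $d$, while $\Gamma$ has height less than $d$.

*$M_{T_k}\subseteq N_k$.* Consider any ground instance of the clause of $\pi$ whose body is in $N_k$. The instance of each $\langle z_i\rangle$ is the value of a good derivation $\pi_i'$. Let $p,q$ be the states of $\pi_i,\pi_i'$. If $p\not\preceq q$, the body contains the negative value of $\Gamma_{p,q}[\pi_i']$, which is impossible. So $p\preceq q$ for each $i$. Applying (∗) $n$ times shows that $\rho(\pi_1',\dots,\pi_n')$ is good. Its value is the head of the instance.

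Finally, an automaton with a counter up to $k+1$ recognizes the good derivations. So $\preceq$, the probes and the clauses can be computed. □

**Corollary 1** *Let $T$ be a simple program in which each atom has at most one proof, and let $E^+,E^-$ be regular over $T$. Then solvability is decidable, and a solution can be computed if one exists.*

**Proof** Take one automaton on derivations for both sets, with $n$ states. We can decide whether some derivation of a positive example has gap greater than $n$. If none has, then $T_n$ is a solution.

Otherwise a state repeats on a negative path of such a derivation. Iterating the part between the two occurrences gives derivations of positive examples with arbitrarily large gaps. These examples have no other proofs, so there is no solution by Proposition 1. □

## 5 Shallow programs

We now restrict the heads instead of the bodies.

**Definition 7** A program is *shallow* if all predicates are unary, and each head has the form $P(x)$ or $P(f(x_1,\dots,x_r))$, with $r\geq0$ and distinct $x_i$. ◇

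Bodies may contain function symbols, repeated variables, and variables that are not in the head. So a proof may pass through atoms much higher than its root.

It is known that shallow programs have regular least models [Wei99, NNS02]. In auxiliary programs we also allow *tests* in bodies: conditions that the state of a term, in a given automaton $\mathcal A$, belongs to a given set. We prove the version that we need in Appendix A.

**Lemma 1** *Let $U$ be a shallow program with $p$ predicates, with tests in an automaton $\mathcal A$ of $n$ states. Then $M_U$ is recognized by an automaton with $n2^p$ states, whose states determine those of $\mathcal A$. It can be computed in time polynomial in $(n2^p)^{|U|}$, where $|U|$ is the size of $U$ and its language.*

Let $u(x_1,\dots,x_n)$ be a linear term that is not a variable. A *schema* for $P(u)$ is like a partial proof of $P(u)$, except that its atoms may contain the $x_i$. Its open leaves are exactly its nodes of the form $Q(x_i)$.

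**Lemma 2** *Every proof of $P(u(t_1,\dots,t_n))$ from a shallow program, possibly with tests, arises from a schema for $P(u)$ by substituting $t_i$ for $x_i$ and attaching proofs at the open leaves.*

**Proof** Construct the schema from the root down. Suppose a node has received the atom $Q(s)$. If $s$ is some $x_i$, stop. Otherwise $s$ and its ground instance have the same outermost symbol. The head of the clause used at this node is shallow and linear, so it matches $Q(s)$. Use this match for the head variables, and keep the ground values of the other variables. □

The next lemma is a second use of probes.

**Lemma 3** *Let $S$ be a regular set of unary atoms, and let $U$ be a program. Suppose each $A\in S$ is the head of a ground instance of a clause of $U$ whose body atoms are in $S$ and lower than $A$. Then one can compute a program $U'$ in the same language with $U\models U'$ and $M_{U'}=S$.*

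**Proof** Take an automaton for $S$ in which each state is the state of a ground term. Consider atoms $\Gamma(x)$ with exactly one occurrence of a variable. Write $p\preceq q$ if each such atom that is in $S$ when $x$ has state $p$ is also in $S$ when $x$ has state $q$. For each pair with $p\not\preceq q$, choose a witness and call it a probe of $p$. Choose $d\geq1$ larger than the heights of the probes.

For $A\in S$, write $A=H(t_1,\dots,t_n)$, where $H(x_1,\dots,x_n)$ is the cut of $A$ at depth $d$. Let $D_A$ be the clause with head $H$ whose body consists of all $\Gamma(x_i)$, with $\Gamma$ a probe of the state of $t_i$. There are finitely many such clauses, and they have two properties.

First, the instance $x_i=t_i$ has its body atoms in $S$ and lower than $A$. Second, $D_A$ is true in $S$. For if an instance $x_i=t_i'$ has its body in $S$, then the state of $t_i$ is $\preceq$ the state of $t_i'$. So we can replace the $t_i$ by the $t_i'$ one at a time, without leaving $S$.

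Let $U'$ consist of all clauses obtained from a clause of $U$ and a clause $D_A$ by standardizing apart, unifying the heads and joining the bodies. Each is subsumed by both its parents. Hence $U\models U'$ and $M_{U'}\subseteq S$. Induction on height gives $S\subseteq M_{U'}$. □

**Theorem 3** *Let $T$ be shallow, and let $E^-$ be regular. For every $k$, the set $N_k$ is effectively regular, and one can compute a program $T_k$ in $L$ with $T\models T_k$ and $M_{T_k}=N_k$.*

**Proof** For $0\leq j\leq k$, let $G_j$ be the set of atoms that have a proof of gap at most $k$ in which negative paths starting at the root have at most $j$ nodes. Then $G_0=N_k$. The $G_j$ are the least sets that satisfy the following, for each ground instance $A\leftarrow B_1,\dots,B_m$ of a clause of $T$:

- if $A$ is non-negative and all $B_i$ are in $G_k$, then $A$ is in every $G_j$;
- if $j<k$ and all $B_i$ are in $G_j$, then $A\in G_{j+1}$.

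These rules form a shallow program with tests. So one automaton recognizes all $G_j$. Choose a representative ground term for each of its reachable states.

An atom $A\in G_j\setminus G_0$ is negative, so it is the head of a ground instance with body in $G_{j-1}$. Replace the values of the variables outside the head by their representatives. The body stays in $G_{j-1}$. Its atoms now exceed $A$ in height by at most a constant $e$, determined by $T$ and the representatives. Repeating this gives:

(∗∗) *Each $A\in G_k\setminus N_k$ has a partial proof of depth less than $k$, whose open leaves are in $N_k$ and exceed $A$ in height by at most $ke$.*

Put $d=ke+1$. Let $U_0$ consist of $T$ and all consequences of $T$ of the following form: the head is $P(u)$ with $u$ linear of height at most $d$, and the body is a set of atoms $Q(x)$ with $x$ in $u$. There are finitely many of these. They can be found by Lemma 1: replace the variables by new constants, add the body to $T$ as facts, and check the head.

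Now let $A\in N_k$, and write $A=P(u(t_1,\dots,t_n))$ by cutting at depth $d$. Apply Lemma 2 to a proof of $A$ with gap at most $k$. The schema shows that $A$ follows by one clause of $U_0$ from atoms $Q(t_i)\in G_k$. These atoms are at least $d$ lower than $A$. Apply (∗∗) to those that are not in $N_k$. We obtain a partial proof of $A$ from $U_0$, of depth at most $k$, whose open leaves are in $N_k$ and lower than $A$.

So Lemma 3 applies, with $S=N_k$ and with $U$ the set of resultants of $U_0$ of depth at most $k$. □

Together with Proposition 1, the three theorems give our criterion.

**Corollary 2 (Solvability criterion)** *Suppose that $E^-$ has finite depth, or that $E^-$ is regular and $T$ is simple or shallow. Then the specialization problem is solvable iff it is bounded. If it is solvable, then $T_k$ is a solution for all sufficiently large $k$.*

Here $E^+$ is arbitrary, and need not even be recursively enumerable. The programs $T_k$ do not depend on it. Thus, for such $T$ and $E^-$, the search through all UDS-specializations reduces to the choice of a single number.

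## 6 Deciding solvability

Let $T$ be shallow, and let the automaton $\mathcal A$ recognize both $E^+$ and $E^-$. We can check $E^+\subseteq N_k$ for each $k$, but we need to know whether any $k$ works. The idea is to place marks far apart in a term, and to require a non-negative atom between any two marks that a proof crosses.

Let $\#$ be a new unary function symbol, the *mark*, which acts as the identity in $\mathcal A$. Let $\lfloor t\rfloor$ be $t$ with its marks erased. The program $T^*$ has two predicates $P^0,P^1$ for each $P$, and the following clauses:

1. $P^b(u)\leftarrow Q_1^b(s_1),\dots,Q_m^b(s_m)$, for each clause $P(u)\leftarrow Q_1(s_1),\dots,Q_m(s_m)$ of $T$ and each $b\in\{0,1\}$;
2. $P^1(\#(x))\leftarrow P^0(x)$;
3. $P^0(x)\leftarrow P^1(x)$, with the test that $P(\lfloor x\rfloor)$ is non-negative.

Read from the root down, the superscript says whether a mark may be crossed.

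**Definition 8** A ground term $t$, possibly with marks, is *safe* if $P^1(t)\in M_{T^*}$ whenever $P(\lfloor t\rfloor)\in E^+$. It is *$\ell$-clear* if it has no mark at depth less than $\ell$. It is *$\ell$-sparse* if $s$ is $\ell$-clear for each subterm $\#(s)$. ◇

Let $\mathcal B$ be the automaton that Lemma 1 gives for $T^*$, and let $h$ be its number of states. The $\mathcal B$-state of a term determines whether it is safe.

**Lemma 4** *If $E^+\subseteq N_k$, then every $(k+1)$-sparse term is safe.*

**Proof** Let $t$ be $(k+1)$-sparse, with $P(\lfloor t\rfloor)\in E^+$. Take a proof of $P(\lfloor t\rfloor)$ with gap at most $k$. We imitate it in $T^*$, starting from $P^1(t)$. At each node we do three things, in this order:

- if the node is non-negative and the superscript is 0, apply clause 3;
- if the term starts with a mark, apply clause 2;
- apply the original clause in the form 1, keeping the unmarked values of the variables outside its head.

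We must check that the superscript is 1 whenever clause 2 is needed. This holds the first time on each branch. Every subterm $\#(s)$ that appears is a subterm of $t$. So after a mark is removed, the term is $(k+1)$-clear. In particular it starts with a symbol of $L$, and the original head matches.

A step of the form 1 takes a $j$-clear term to $(j-1)$-clear terms. Hence the next mark on the branch is met at least $k+1$ nodes further down. One of these $k+1$ nodes is non-negative, and there the superscript returns to 1. □

**Lemma 5** *If $\ell\geq1$ and every $\ell$-sparse term is safe, then the problem is bounded.*

**Proof** For an unmarked term $t=u(t_1,\dots,t_n)$, where $u$ is its cut at depth $\ell$, define recursively

$$t^\circ=u(\#(t_1^\circ),\dots,\#(t_n^\circ)).$$

This term is $\ell$-sparse. If $P(t)\in E^+$, then $P^0(t^\circ)\in M_{T^*}$ by safety and clause 3.

Whenever $P^0(t^\circ)\in M_{T^*}$, Lemma 2 gives a schema for $P^0(u(\#(x_1),\dots,\#(x_n)))$. Only clause 2 removes a mark. So each open leaf has the form $Q^0(x_i)$, and its parent is $Q^1(\#(x_i))$. Since the root has superscript 0, every branch to an open leaf uses clause 3.

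The truth of the tests and open leaves of this schema depends only on the $\mathcal B$-states of the $t_i^\circ$. So one schema serves for all terms with the same $P$, the same $u$ and the same states. There are finitely many combinations. Fix a schema for each, and let $K$ bound the number of nodes on their branches.

We claim that if $P^0(t^\circ)\in M_{T^*}$, then $P(t)$ has a proof from $T$ with gap at most $2K$, in which negative paths from the root have at most $K$ nodes. The claim gives $E^+\subseteq N_{2K}$.

We use induction on the height of $t$. Instantiate the chosen schema, erase marks and superscripts, and contract the steps that use clauses 2 and 3. This gives a partial proof of $P(t)$ from $T$. Each branch has at most $K$ nodes, and each branch that ends in an open leaf contains a non-negative node. At the open leaves $Q(t_i)$, attach the proofs given by induction.

A negative path from the root cannot reach an open leaf, so it has at most $K$ nodes. Any other negative path either lies within an attached proof, or consists of at most $K$ nodes of the top part, possibly followed by a negative path from the root of an attached proof. In both cases it has at most $2K$ nodes. □

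**Lemma 6** *The set $R_\ell$ of $\mathcal B$-states of $\ell$-sparse terms is the same for all $\ell\geq h$.*

**Proof** For a set $Z$ of states, let $F(Z)$ be the set of states $f(q_1,\dots,q_r)$, with $f$ in $L$ and all $q_i\in Z$. This includes the states of constants.

An $\ell$-sparse term either applies a symbol of $L$ to $\ell$-sparse terms, or applies $\#$ to a term that has only symbols of $L$ above depth $\ell$ and $\ell$-sparse subterms at depth $\ell$. Hence $R_\ell$ is the least $Z$ such that

$$F(Z)\subseteq Z\qquad\text{and}\qquad \#(F^\ell(Z))\subseteq Z.$$

The map $F$ is monotone. So if $F(Z)\subseteq Z$, then $Z\supseteq F(Z)\supseteq F^2(Z)\supseteq\cdots$, and this sequence is constant from step $h$ on. Thus the two conditions are satisfied by the same sets $Z$ for all $\ell\geq h$. □

**Theorem 4** *For shallow programs, with examples given by deterministic or nondeterministic tree automata, solvability is EXPTIME-complete. If a solution exists, one can be computed.*

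**Proof** By Corollary 2 and Lemmas 4–6, the problem is solvable iff all states in $R_h$ are safe. The subset construction gives $\mathcal A$ in exponential time, and by Lemma 1 the same holds for $\mathcal B$. The set $R_h$ is found by iteration, in time polynomial in the size of $\mathcal B$.

If the answer is positive, search for $k$ with $E^+\subseteq N_k$ and return $T_k$, using Theorem 3. Hardness is proved in Theorem 6. □

**Corollary 3** *Let all predicates be unary, and let all function symbols have arity at most 1. Then for arbitrary programs and regular examples, solvability is decidable in exponential time, and a solution can be computed if one exists.*

**Proof** Replace a clause $P(f(s))\leftarrow\bar B$, where $s$ is not a variable, by $P(f(y))\leftarrow R(y)$ and $R(s)\leftarrow\bar B$, with $R$ new. Repeat this until the program is shallow. Declare all atoms with new predicates negative.

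The new program implies $T$. Each model of $T$ expands to a model of the new program, by reading $R(y)$ as $P(f(y))$. So both programs have the same consequences in $L$, and a solution of the old problem solves the new one. Conversely, in a solution of the new problem, no clause that mentions a new predicate is used in any proof. Deleting these clauses gives a solution of the old problem. □

## 7 UD₂-specialization

The introduction of [NW96] asks whether unfolding works for infinite sets of examples. The answer depends on the instance. In our second example subsumption is necessary, although all computed answers are ground, so that there are no ambivalent leaves in the sense of [NW96]. We can decide the question for grammars.

**Definition 9** A *grammar* is a program that is both simple and shallow, and in which every body variable occurs in the head. ◇

**Theorem 5** *For a grammar $T$ and regular examples, it is decidable whether some UD₂-specialization of $T$ is a solution.*

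**Proof** Let $\mathcal A$ recognize the examples, with all its states reachable. A *guess* $I$ assigns to each $P$ a set $I_P$ of states at which $P$ is non-negative.

A resultant of $T$ has the form $P(u)\leftarrow Q_1(x_1),\dots,Q_m(x_m)$, with $u$ linear and the $x_i$ distinct variables of $u$. Its *range* is the set of states that $u$ takes when each $x_i$ ranges over $I_{Q_i}$ and the other variables range over all states. Call the resultant *$I$-valid* if its range is contained in $I_P$.

A set of $I$-valid resultants derives no negative example. Conversely, let a UD₂-specialization $T'$ be a solution, and let $I_P$ be the set of states of the terms $t$ with $P(t)\in M_{T'}$. Then $I$ is a guess, and all clauses of $T'$ are $I$-valid. So it suffices to decide, for each of the finitely many guesses, whether $E^+$ follows from $I$-valid resultants of bounded depth.

Introduce a predicate $P_S$ for each $P$ and each set $S$ of states. Let $T_I$ have the following clauses:

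- $P_S(u)\leftarrow (Q_1)_{S_1}(x_1),\dots,(Q_m)_{S_m}(x_m)$, for each clause of $T$ and all $S_1,\dots,S_m$, where $S$ is the set of states of $u$ as $x_i$ ranges over $S_i$ and the other variables over all states;
- $P_{I_P}(x)\leftarrow P(x)$;
- $P(x)\leftarrow P_S(x)$, for each $S\subseteq I_P$.

Declare exactly the atoms with new predicates negative. By linearity, the subscripts compute ranges. Hence a proof of $P(t)$ from $T_I$ is a proof from $T$ divided into pieces with $I$-valid resultants, apart from trivial pieces, which can be removed. Its gap differs by at most 2 from the largest depth of a piece.

So we must decide whether $E^+$ has proofs of bounded gap from $T_I$. Lemmas 4–6 do this; they do not use the assumption that the program implies $E^+$. □

## 8 Some solutions cannot be found

All our lower bounds come from one construction. Let $U$ be a program over a set $L_0$ of function symbols, with a unary predicate $Q$. Let $X$ be the set of ground $L_0$-terms $t$ with $U\not\models Q(t)$. Take a new predicate $P$ and a new unary function symbol $g$. Let $T_U$ consist of $U$ and

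$$P(f(x_1,\dots,x_r))\leftarrow P(x_1),\dots,P(x_r)\qquad(f\in L_0),$$
$$P(g(x))\leftarrow P(x),\qquad P(g(x))\leftarrow Q(x).$$

For each ground $L_0$-term $t$, let $P(g(t))$ be positive and $P(t)$ negative. Both sets are regular, and $T_U$ implies all positive examples.

**Lemma 7** *This problem is solvable iff $X$ is finite. For each $t\in X$, every solution contains a clause with head $P(g(t))$.*

**Proof** If $X$ is finite, then $U$, the clause $P(g(x))\leftarrow Q(x)$, and the facts $P(g(t))$ for $t\in X$ form a solution.

Let $T'$ be any solution, and let $t\in X$. Some clause $C\in T'$, not a tautology, has a ground instance with head $P(g(t))$ and body in $M_{T'}$. A resultant of $T_U$ subsumes $C$. So its skeleton belongs to a partial proof of $P(g(t))$ with open leaves in $M_{T'}$.

All nodes of this partial proof are in $M_{T_U}$, so $Q(t)$ is not among them. Therefore all nodes below the root are atoms $P(s)$, with $s$ a subterm of $t$. These are negative, so none is open. The resultant is then the ground fact $P(g(t))$, which must be the head of $C$. □

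We write $\emptyset''$ for the halting problem relative to the halting problem.

**Theorem 6** *The following hold for problems with regular examples, even when all examples concern one unary predicate.*

1. *Solvability is EXPTIME-hard for grammars.*
2. *There are solvable problems in which $T$ is a grammar with $O(n^2)$ clauses, and every solution has at least $2^{2^{2^n-2}}$ clauses.*
3. *Solvability is undecidable for simple programs.*
4. *Solvability is $\Sigma^0_3$-complete for arbitrary programs, even for one fixed pair $E^+,E^-$.*
5. *For this fixed pair, an algorithm with oracle $Y$ can return a solution of every solvable problem iff $Y$ computes $\emptyset''$. In particular, no algorithm produces, for every solvable problem, a sequence of guesses that eventually stays at a solution.*

**Proof**

1. Universality of nondeterministic tree automata is EXPTIME-complete [Sei90]. Write such an automaton as a grammar $U$, in which $Q$ holds of the accepted terms. Add a unary symbol $e$ to $L_0$, with clauses $R(e(x))\leftarrow R(x)$ for all predicates $R$ of $U$. Then $X$ is empty if the automaton is universal, and infinite otherwise.

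2. Let $L_0$ consist of a constant and binary symbols $f_1,\dots,f_n$. For $1\leq i\leq n$, $1\leq j<i$ and $z\in\{x,y\}$, let $U$ contain
$$R_i(f_i(x,y)),\qquad R_i(f_j(x,y))\leftarrow R_i(z),$$
$$Q(f_i(x,y))\leftarrow R_i(z),\qquad Q(f_i(x,y))\leftarrow Q(z).$$
Then $t\in X$ iff, on every branch of $t$, a larger index occurs between any two equal indices. Such a sequence contains $n$ at most once, so by induction its length is at most $2^n-1$. Thus $X$ is finite.

   The sequence defined by $w_1=1$ and $w_n=w_{n-1}\,n\,w_{n-1}$ attains this length. Any binary tree of height at most $2^n-1$, with its inner nodes labelled level by level according to $w_n$, is in $X$. The number $s_j$ of binary trees of height at most $j$ satisfies $s_1=2$ and $s_{j+1}=s_j^2+1$. So $s_j\geq2^{2^{j-1}}$, and Lemma 7 gives the bound.

3. Let $\alpha,\beta$ be the morphisms of an instance of Post's correspondence problem. Write words with unary symbols, and pairs with a binary symbol $p$. The relation $y\neq\alpha(x)$ on words has a simple program. It consists of the clauses $D_\alpha(i\,x,\ \alpha(i)\,y)\leftarrow D_\alpha(x,y)$ and finitely many unit clauses. These cover the case where only the first word is empty, and the case where the first word begins with $i$ and the second does not begin with $\alpha(i)$.

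   Let $U$ contain these programs for $\alpha$ and $\beta$, and the clauses $Q(p(x,y))\leftarrow D_\alpha(x,y)$ and $Q(p(x,y))\leftarrow D_\beta(x,y)$. Add a grammar that makes $Q$ true of all terms that are not well-formed pairs. Then $X$ consists of the pairs with $\alpha(x)=y=\beta(x)$. It is finite iff the instance has no nonempty solution.

4. Let $L_0=\{0,s\}$. From a recursively enumerable set $W$ one can compute a program $U$ with $U\models Q(s^n(0))$ iff $n\in W$ [Llo87, Section 9]. The problem is solvable iff $W$ is cofinite, and cofiniteness is $\Sigma^0_3$-complete [Soa87]. For the upper bound, the statement that $T'$ is a solution is $\Pi^0_2$.

5. With $\emptyset''$ we can check all candidates in turn. Conversely, suppose that $Y$ finds solutions. Given an enumeration of a set $V$, call stage $n$ *active* if $n=0$ or a new element appears at stage $n$. Let $W$ consist of the stages that are inactive or are followed by an active stage. This set is recursively enumerable. Its complement is empty if $V$ is infinite, and consists of the last active stage otherwise.

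   So the problem for $W$ is solvable. By Lemma 7, a solution provides a number $b$ such that, if $V$ is finite, no stage after $b$ is active. For sets $V$ with at most one element this decides emptiness, so $Y$ computes the halting problem. In general, $V$ is finite iff no stage after $b$ is active, which is a halting question. Hence $Y$ decides finiteness, and this problem has the degree of $\emptyset''$ [Soa87].

   Finally, the limit of a convergent computable sequence of guesses can be found with the halting problem, which does not compute $\emptyset''$. □

The criterion of Corollary 2 also needs a hypothesis on the program.

**Proposition 2** *There is an unsolvable problem in which $E^-$ is regular and $E^+=N_0$.*

**Proof** Let $T$ consist of

$$D(y,y),\qquad D(f(x),y)\leftarrow D(x,g(y)),\qquad P(x)\leftarrow D(x,a).$$

Omitting brackets, $M_T$ consists of the atoms $D(f^mg^mt,\,t)$ and $P(f^mg^ma)$. Let $P(t)$ be negative if $t$ has an odd number of $f$'s, and let $E^+=M_T\setminus E^-$. Then $E^+=N_0$. A solution $T'$ would have $M_{T'}=E^+$.

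Choose an even $n$ larger than the number of subterms of any clause of $T'$. The atom $A=P(f^ng^na)$ is the head of a ground instance $C\sigma$, with $C\in T'$ and body in $E^+\setminus\{A\}$. Choose $j$ with $1\leq j\leq n$ such that $w=f^jg^na$ differs from $u\sigma$ for every subterm $u$ of $C$.

Let $\varphi$ replace the subterm $w$, where it occurs, by $f^{j+1}g^{n+1}a$. By the choice of $j$, applying $\varphi$ to the arguments in $C\sigma$ is the same as applying it to the values of the variables. So it gives another instance of $C$.

The $P$-atoms in the body do not contain $w$, and are unchanged. An atom $D(f^mg^mt,t)$ keeps this form if $w$ occurs in both arguments or in neither. If $w$ occurs only in the first argument, then $t=g^{n-m}a$, and the atom becomes $D(f^{m+1}g^{m+1}t,t)$. So the new body is in $E^+$. But the new head is the negative atom $P(f^{n+1}g^{n+1}a)$, a contradiction. □

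## 9 Relation with other boundedness problems

Whether a recursion can be replaced by finitely many unfoldings is the classical boundedness problem. It is decidable for monadic Datalog [CGKV88], and for monadic fixed points of monadic second-order formulas over trees [BOW14]. There the bound concerns the whole recursion. Our proofs may be arbitrarily deep, and only their negative paths are bounded.

This kind of bound is that of desert automata [Kir05], whose theory extends to trees [CL10]. For grammars, decidability of boundedness could also be derived from that theory. The marks of Section 6 adapt the alternating-colour technique of [KPV09]. What these works do not provide is the step from a bound to a finite program in the original language, which is the content of Theorems 2 and 3. Proposition 2 shows that this step can fail.

Describing a state by finitely many contexts goes back to the Myhill–Nerode theorem. It is also the basis of distributional grammar learning [CEH10]. Our probes use this idea under two further constraints: each clause must follow from $T$, and each probe must be derivable before the atom that it guards.

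Eliminating predicates from a theory is studied as uniform interpolation. In the description logic $\mathcal{EL}$, existence of uniform interpolants is EXPTIME-complete [LSW12], and they may need triply exponential size [NR14]. The analogous specialization problem declares all atoms of some predicates negative, and falls under Theorem 1. Probes are needed when the positive and negative atoms of a single predicate cannot be told apart at any fixed depth.

## 10 Conclusion

We have characterized the solvable specialization problems as those with bounded gaps, provided the negative examples have finite depth, or are regular with a simple or shallow program. For shallow programs and regular examples, this gives an algorithm that either returns a correct UDS-specialization or reports that there is none. For arbitrary programs there is no such algorithm, even when a solution is promised and the search may converge in the limit.

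We have not settled whether Theorem 5 also holds for UD₁-specialization, in which the unfolded clause is removed. There the available resultants depend on the order of the earlier unfoldings, and our reduction does not apply.

## References

[BI94] Boström, H., and Idestam-Almquist, P., 'Specialization of Logic Programs by Pruning SLD-Trees', in: *Proc. ILP-94*, 1994, pp. 31–48.

[BOW14] Blumensath, A., Otto, M., and Weyer, M., 'Decidability Results for the Boundedness Problem', *Logical Methods in Computer Science*, 10(3), 2014.

[CEH10] Clark, A., Eyraud, R., and Habrard, A., 'Using Contextual Representations to Efficiently Learn Context-Free Languages', *Journal of Machine Learning Research*, 11, 2010.

[CGKV88] Cosmadakis, S., Gaifman, H., Kanellakis, P., and Vardi, M., 'Decidable Optimization Problems for Database Logic Programs', in: *Proc. STOC*, 1988.

[CL10] Colcombet, T., and Löding, C., 'Regular Cost Functions over Finite Trees', in: *Proc. LICS*, 2010.

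[Kir05] Kirsten, D., 'Distance Desert Automata and the Star Height Problem', *RAIRO Theoretical Informatics and Applications*, 39, 2005.

[KPV09] Kupferman, O., Piterman, N., and Vardi, M., 'From Liveness to Promptness', *Formal Methods in System Design*, 34, 2009.

[Llo87] Lloyd, J., *Foundations of Logic Programming*, 2nd edition, Springer-Verlag, 1987.

[LS06] Limet, S., and Salzer, G., 'Tree Tuple Languages from the Logic Programming Point of View', *Journal of Automated Reasoning*, 37, 2006.

[LSW12] Lutz, C., Seylan, I., and Wolter, F., 'An Automata-Theoretic Approach to Uniform Interpolation and Approximation in the Description Logic EL', in: *Proc. KR*, 2012.

[NNS02] Nielson, F., Nielson, H. R., and Seidl, H., 'Normalizable Horn Clauses, Strongly Recognizable Relations, and Spi', in: *Proc. SAS*, 2002.

[NR14] Nikitina, N., and Rudolph, S., '(Non-)Succinctness of Uniform Interpolants of General Terminologies in the Description Logic EL', *Artificial Intelligence*, 215, 2014, pp. 120–140.

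[NW96] Nienhuys-Cheng, S.-H., and de Wolf, R., *The Specialization Problem and the Completeness of Unfolding*, Erasmus University of Rotterdam, January 1996.

[Sei90] Seidl, H., 'Deciding Equivalence of Finite Tree Automata', *SIAM Journal on Computing*, 19, 1990.

[Soa87] Soare, R., *Recursively Enumerable Sets and Degrees*, Springer-Verlag, 1987.

[TATA] Comon, H., et al., *Tree Automata Techniques and Applications*, online book, 2007.

[Wei99] Weidenbach, C., 'Towards an Automatic Analysis of Security Protocols in First-Order Logic', in: *Proc. CADE-16*, 1999.

## A A proof of Lemma 1

**Proof** Replace each clause with head $P(x)$ by its instances $x=f(x_1,\dots,x_r)$, one for each function symbol $f$. This does not change the least model.

The new states are pairs $(q,Z)$, with $q$ a state of $\mathcal A$ and $Z$ a set of predicates. The operations act on first components as in $\mathcal A$. Initially, the second component of every entry of the operation table is empty.

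Repeat the following until nothing changes. Choose a clause with head $P(f(x_1,\dots,x_r))$. Assign arbitrary states $d_1,\dots,d_r$ to the $x_i$. To each other variable, assign a state that some ground term has under the current table. Evaluate the body, counting $Q(s)$ as true if $Q$ is in the second component of the state of $s$. If all atoms and tests are true, add $P$ to the second component of $f(d_1,\dots,d_r)$.

Entries only grow. The number of entries and the number of assignments are polynomial in $(n2^p)^{|U|}$, and reachable states can be found by iteration. This gives the time bound.

Say that a ground term $t$ *fits* $(q,Z)$ if its $\mathcal A$-state is $q$, and $Q(t)\in M_U$ for all $Q\in Z$. We maintain the following invariant: if each $t_i$ fits $d_i$, then $f(t_1,\dots,t_r)$ fits $f(d_1,\dots,d_r)$. It holds initially, and it implies that every ground term fits its current state.

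Suppose $P$ is added to an entry, and let the $t_i$ fit the $d_i$. Give the other variables ground values that have their assigned states. By the invariant, the body of this instance is true in $M_U$. So $P(f(t_1,\dots,t_r))\in M_U$, and the invariant is preserved.

At the end, let $M$ be the set of atoms $P(t)$ such that $P$ is in the second component of the state of $t$. The invariant gives $M\subseteq M_U$. Since no step changes the table, $M$ is a Herbrand model of $U$. Hence $M=M_U$. □
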